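# Scaled Timestamps in Progressive Timed Systems: One Integer Base Is EXPSPACE-Complete, Two Independent Bases Are Undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract.** Progressive timed systems (PTS) are multiset rewriting systems in which timestamps are compared by difference constraints, such as $T>T'+M$. With discrete time, lazy time sampling and facts of bounded size, their realizability and survivability problems are PSPACE-complete. This paper keeps those assumptions and asks how far the constraints can be generalized. We show that constraints such as $T>2T'+M$, which are not invariant under shifts of time, can be added without losing decidability. If the new multipliers are powers of one integer $b\ge2$, both problems are EXPSPACE-complete. Two multiplicatively independent multipliers, such as 2 and 3, make both problems undecidable, and so does any linear form in three or more timestamps with coefficients of both signs. This classifies all languages given by finitely many forms $T\bowtie a_1T_1+\dots+a_rT_r+N$ with integer coefficients, where the comparison $\bowtie$ and the constant $N$ are arbitrary. For rational coefficients we determine exactly which languages stay in PSPACE. Decidability is left open only when the multipliers are powers of one non-integer rational.

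## 1 Introduction

The goals of a time-sensitive system usually compare the current time with the time of an earlier event. Consider drones that must keep recent pictures of some locations. If the last picture of a location was taken at time $T'$, the goal is violated at time $T$ when $T>T'+M$.

Some requirements compare timestamps on different scales. After an accident, a site may need frequent pictures at first and fewer as it settles. If a picture taken $T'$ time units after the accident remains valid for another $T'+M$ units, the goal is violated when $T>2T'+M$. The same kind of constraint appears when an agent compares its own clock with a timestamp written by an agent whose clock runs at another rate.

Kanovich, Ban Kirigin, Nigam, Scedrov and Talcott [1] introduced progressive timed systems together with two verification problems. *Realizability* asks whether some infinite execution always meets the goal, and *survivability* asks whether all of them do. They proved both problems PSPACE-complete. Their constraints bound differences of timestamps, a restriction they justify by the undecidability results for relaxed systems in [2]. Later developments of the model [3, 4] keep this restriction.

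Those undecidability results do not say which individual constraints cause the trouble. Nor does the method of [1] cover scaled timestamps. It forgets the exact value of every large time difference, whereas a system that can wait from $T'$ until $2T'$ can reproduce such a difference, doubled, and inspect it again and again.

This paper makes three contributions, all for discrete time, lazy time sampling and facts of bounded size.

1. We prove that realizability and survivability are in EXPSPACE when timestamps may be scaled by powers of one integer (Section 5.1). The main tool is a pumping lemma in which a change of length $L$ is followed by changes of length $bL,b^2L,\dots$ in the rest of the trace.
2. We prove that every linear form with coefficients of both signs, other than a difference, makes both problems EXPSPACE-hard (Section 5.2). This is the exact limit of the PSPACE bound of [1]. In the decidable case, the first violation of a goal can occur at a triply exponential time (Section 5.4).
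3. We prove that two multiplicatively independent multipliers, or one form with at least three variables and coefficients of both signs, make both problems undecidable (Section 5.3).

Thus the language with $T>2T'+M$ and $T>4T'+M$ is decidable, while the one with $T>2T'+M$ and $T>3T'+M$ is not. Section 6 discusses related work and the remaining case. Full proofs are in the appendices.

## 2 Timed Multiset Rewriting with Linear Constraints

We recall the model of [1]. Facts are atomic formulas over a finite first-order alphabet, and the *size* of a fact is its number of symbols. A *configuration* is a finite multiset of ground timestamped facts $F@t$, with $t\in\mathbb N$. It contains exactly one fact $Time@t$, which gives the global time. Time advances by the Tick rule
$$Time@T\longrightarrow Time@(T+1).$$
All other rules are *instantaneous*:
$$Time@T,\ \mathcal W,\ F_1@T_1',\dots,F_n@T_n'\mid\mathcal C\ \longrightarrow\ Time@T,\ \mathcal W,\ Q_1@(T+D_1),\dots,Q_n@(T+D_n).$$
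Such a rule reads the timestamped facts $\mathcal W$, consumes the $F_i$, and creates equally many facts $Q_i$. The $D_i$ are natural numbers. The guard $\mathcal C$ is a set of constraints on the time variables of the left side, all of which must hold.

A system is *progressive* if, in each instantaneous rule, some $D_i$ is positive and the guard contains $T\ge T_i'$ for all $i$. We change only the form of the constraints.

**Definition 1.** A *shape* is a tuple $(a_1,\dots,a_r)$ of nonzero integers with greatest common divisor 1. A constraint of this shape is
$$a_1T_1+\dots+a_rT_r\bowtie N,$$
where $\bowtie\ \in\{<,\le,=,\ge,>\}$, $N\in\mathbb Z$, and the time variables need not be distinct. We identify shapes that differ by a permutation or an overall sign. A *constraint language* is a finite set $\Gamma$ of shapes containing $(1,-1)$. A *$\Gamma$-PTS* is a progressive system whose constraints have shapes in $\Gamma$.

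The systems of [1] are those with $\Gamma=\{(1,-1)\}$.

**Definition 2.** A shape is *mixed* if it has entries of both signs. The *slope* of a binary mixed shape $(u,-v)$, with $u,v>0$, is $\max(u/v,v/u)$. Numbers $\rho,\sigma>1$ are *multiplicatively independent* if $\log\sigma/\log\rho$ is irrational.

## 3 Programming Drone Behavior with Scaled Timestamps

As in [1], let $Dr(Id,X,Y,E)$ describe a drone at position $(X,Y)$ with energy $E$. Let $P(I,X,Y)@T'$ record that point $I$ was last photographed at time $T'$. The following rule saves energy by allowing a new picture only once the mission time has doubled:
$$\begin{aligned}&Time@T,\ P(I,X,Y)@T',\ Dr(Id,X,Y,E+1)@T''\ \mid\ T\ge 2T',\ T\ge T',\ T\ge T''\\&\qquad\longrightarrow\ Time@T,\ P(I,X,Y)@T,\ Dr(Id,X,Y,E)@(T+1).\end{aligned}$$
It uses the shape $(2,-1)$, of slope 2.

For a second example, suppose that two agents have clocks that are never reset and show $uT$ and $vT$ at global time $T$. The first agent considers a picture stamped by the second to be stale when $uT>vT'+M$. Here the slope is the ratio of the two clock rates.

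## 4 Quantitative Temporal Properties

A *critical configuration specification* $\mathcal{CS}$ is a finite set of pairs $\langle\mathcal S,\mathcal C\rangle$. Here $\mathcal S$ is a multiset of timestamped facts with variables, and $\mathcal C$ is a set of $\Gamma$-constraints on its time variables. A configuration is *critical* if, for one of the pairs, it contains an instance of $\mathcal S$ satisfying $\mathcal C$. A trace is *compliant* if none of its configurations is critical. It is *lazy* if Tick is used only when no instantaneous rule applies.

**Example 1.** The pair $\langle\{P(I,X,Y)@T',\,Time@T\},\ \{T>2T'+M\}\rangle$ specifies the violations of the accident-site goal from Section 1.

### 4.1 Verification Problems

Fix $\Gamma$. An *instance* consists of a $\Gamma$-PTS, an initial configuration $\mathcal S_0$, a specification $\mathcal{CS}$ and a bound $k$ on the size of facts. Only ground facts of size at most $k$ are used. The bound $k$ is written in unary, and timestamps, delays and constants are written in binary.

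**Definition 3.** An instance is *realizable* if some infinite lazy trace from $\mathcal S_0$ is compliant. It is *survivable* if it is realizable and all infinite lazy traces from $\mathcal S_0$ are compliant.

Each instantaneous step decreases the number of facts that are not in the future. Time therefore diverges in every infinite trace, and the definition agrees with that of [1]. Moreover, every finite lazy trace extends to an infinite one. Hence an instance is survivable exactly when no lazy trace from $\mathcal S_0$ reaches a critical configuration.

## 5 Complexity Results

**Theorem 1.** *Let $\Gamma$ be a constraint language. Realizability and survivability for $\Gamma$-PTS, as defined in Section 4.1, are both:*

- *(a) PSPACE-complete, if $(1,-1)$ is the only mixed shape in $\Gamma$;*
- *(b) EXPSPACE-hard, if $\Gamma$ has any other mixed shape;*
- *(c) in EXPSPACE, if all mixed shapes in $\Gamma$ are binary and their slopes lie in $\{1,b,b^2,\dots\}$ for one integer $b\ge2$;*
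- *(d) $\Pi^0_1$-complete, hence undecidable, if $\Gamma$ has two multiplicatively independent slopes or a mixed shape with at least three entries.*

*The lower bounds hold with nullary predicates only. For realizability they hold even if the rules use only difference constraints and the other shapes occur only in $\mathcal{CS}$.*

Since PSPACE $\ne$ EXPSPACE, the problems are in PSPACE exactly in case (a). Integers that are pairwise multiplicatively dependent are powers of a common integer, so we also obtain a complete classification for integer multipliers.

**Corollary 1.** *Suppose that every shape in $\Gamma$ has an entry $\pm1$, so that constraints can be written $T\bowtie a_1T_1+\dots+a_rT_r+N$ with integers $a_i$. Then both problems are PSPACE-complete in case (a), EXPSPACE-complete if (c) applies and (a) does not, and undecidable otherwise.*

### 5.1 Membership in EXPSPACE

Fix an integer $b\ge2$. We first isolate what scaled timestamps add to a finite-state system: alarms that ring at time $b\tau$ when set at time $\tau$.

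**Definition 4.** An *alarm automaton* has a finite set $Q$ of states, a set of initial states, alarms $1,\dots,n$, and transitions $(q,X,Y,q')$, where $X$ and $Y$ are sets of alarms. A *run* starts in an initial state and takes one transition $(q_\tau,X_\tau,Y_\tau,q_{\tau+1})$ at each time $\tau=1,2,\dots$. The alarms in $Y_\tau$ are *set*, and those in $X_\tau$ *ring*. We require that $i\in X_\tau$ if and only if $b$ divides $\tau$, alarm $i$ was set at $\tau/b$, and it was not set strictly between $\tau/b$ and $\tau$.

A state is *absorbing* if it has a loop for every $X$ and no transition to another state.

**Lemma 1.** *In case (c), an instance can be translated in exponential time into two alarm automata with linearly many alarms. The first has an infinite run if and only if the instance is realizable. The second can reach an absorbing state $\bot$ if and only if the instance is not survivable.*

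The proof is in Appendix A, which also gives the upper bound in (a).

**Theorem 2.** *Whether an alarm automaton has an infinite run, and whether it can reach a given absorbing state, can be decided in space polynomial in $3^n|Q|$.*

To prove this, we cut time into epochs $[b^\kappa,b^{\kappa+1})$. An epoch is described by the gaps between the pending alarms. One would like to shorten a long gap by a multiple $L$ of all cycle lengths of the automaton. This forces the next epoch to lose $bL$ steps, the one after it $b^2L$ steps, and so on. Meanwhile new alarms keep cutting the gaps into pieces, and short pieces cannot be altered.

The key observation is that a piece lying $\kappa$ epochs ahead obstructs only a portion of the present gap that is $b^{-\kappa}$ times its own length. These portions have a bounded sum, however long the run is. Appendix B makes this precise. Lemma 1 and Theorem 2 give Theorem 1(c).

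### 5.2 EXPSPACE-Hardness

For the lower bounds we use a small programming language. A *$\Gamma$-program* has Boolean variables, registers holding timestamps, and a loop-free flowchart that is executed once at each time $t=t_0,t_0+1,\dots$. Initial values are given, and those of the registers are at most $t_0$. An instruction may:

- assign a constant to a Boolean variable, or branch on such a variable;
- branch nondeterministically;
- *stamp* a register, that is, assign it the value $t$;
- branch on a $\Gamma$-constraint over the registers and $t$;
- end the current pass through the flowchart, or stop with an *error*.

**Lemma 2.** *A $\Gamma$-program can be translated in polynomial time into an instance with nullary predicates. The instance is realizable if and only if some execution avoids errors, and survivable if and only if all executions do. For realizability, the shapes other than $(1,-1)$ can be confined to $\mathcal{CS}$.*

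The proof is in Appendix C. Appendix D uses the lemma to prove Theorem 1(b). The distance between two timestamps stores an exponentially long tape through its residues modulo primes. Scaling both timestamps reproduces this distance, multiplied by a known factor, and each reproduction lets the program read one more cell.

### 5.3 Undecidability

On the scale $\log_\rho t$, waiting from $t$ until $\rho t$ is one full turn of a circle. Waiting until $\sigma t$ is a rotation, by an irrational fraction of a turn if $\rho$ and $\sigma$ are independent. The number of such rotations can serve as a counter.

For non-integer multipliers, discrete time causes rounding errors, so a large counter value may look like zero. Our simulation detects this danger in advance and restarts at a later time, when the relative errors are smaller. A mixed shape with three or more entries always provides two independent multipliers. Appendix E proves Theorem 1(d) along these lines.

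### 5.4 Consequences for Time-Bounded Verification

For the systems of [1], an exponential time bound suffices to find a violation of survivability if there is one. One integer multiplier adds two exponentials.

**Corollary 2.** *Suppose that (c) applies and (a) does not. In every non-survivable instance of size $s$, some lazy trace reaches a critical configuration by time $2^{2^{2^{\mathrm{poly}(s)}}}$. Conversely, for all large $n$ there is a non-survivable instance of size $\mathrm{poly}(n)$ in which no lazy trace reaches a critical configuration before time $2^{2^{2^{n-1}}}$.*

The two bounds are proved at the ends of Appendices B and D.

## 6 Related and Future Work

We have shown that decidability for progressive timed systems extends beyond difference constraints, at the price of one exponential in space. For integer multipliers, the boundary is multiplicative dependence.

The closest work is that on timed multiset rewriting itself [1–4]. The PSPACE-hardness in Theorem 1(a) is due to [1], and the upper bound there is a routine extension of theirs. The summaries of Appendix A extend the $\delta$-configurations of [1, 2]. That relaxing the constraints can cause undecidability was shown in [2]. The decidable class, its complexity, and the undecidability for each fixed language in (d) appear to be new.

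In timed and hybrid automata, linear guards have been studied on *clocks*, which measure durations. Comparing resettable clocks of two different rates leads to undecidability [5]. So do additive clock constraints in dense time [6], already with three clocks [7]. A constraint on durations is invariant under shifts of time, so it cannot express $T=2T'$. Conversely, scaled timestamps reproduce a duration only at a prescribed later time and in expanded form, and our pumping lemma depends on this.

Göller and Hilaire [8] prove EXPSPACE-completeness of reachability for timed automata with two parametric clocks and one parameter. We take from their work the idea of storing a large number in a time difference and reading its residues. Their upper bound limits the value of a single parameter, whereas our delays grow without bound along a trace.

Using an irrational rotation as a counter goes back to Miller's undecidability result for timed automata with irrational constants [9]. The contrast between one base and two independent bases is familiar from Cobham's theorem [10], which our proofs do not use. Theorem 1(c) cannot be obtained from decidability of the corresponding monadic second-order theory, since that theory is undecidable already for successor and doubling [11].

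One case is not settled here. If all mixed shapes are binary, and the slopes are powers of one non-integer rational and not all 1, we prove only EXPSPACE-hardness. This case contains an open question of number theory. With slope $p/q$, a program can iterate $x\mapsto\lceil px/q\rceil$ from a given integer, track $x\bmod q$, and raise an error when this residue leaves a given proper subset. A decision procedure would therefore decide termination of the iterations studied by Dubickas and Mossinghoff [12] in connection with Mahler's $3/2$ problem. They are conjectured always to terminate (see [13]), and we know of no algorithm for the question. Dense time is another direction for future work.

## Appendix A. From Progressive Systems to Alarm Automata (Lemma 1)

Let all slopes lie in $\{1,b,\dots,b^e\}$. Let $D\ge1$ bound the absolute values of all constants, delays and initial timestamps. Put $K=2D+1$ and $E=(b^e+1)K$, so that $E>4D$.

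Keep the facts other than $Time$ in slots $1,\dots,m$. Created facts take the slots of consumed ones. Write $t$ for the global time and $t_i$ for the timestamp in slot $i$. Throughout any trace, $t_i\le t+D$. Let $[x]_c$ denote $x$ truncated to the interval $[-c-1,c+1]$.

**Summaries.** The *summary* of a configuration lists, for all slots $i,i'$ and all $0\le j\le e$:

- (S1) the untimed fact in slot $i$;
- (S2) $\min(t,E)$ and $\min(t_i,E)$;
- (S3) $[b^jt_i-t_{i'}]_D$;
- (S4) $[b^jt_i-t]_{2D}$.

It occupies polynomially many bits. We claim that for $0\le d,d'\le D$ it determines
$$[b^jt_i-(t+d)]_D,\qquad [b^j(t+d)-t_i]_D,\qquad [b^j(t+d)-(t+d')]_{2D}.$$
The first value follows from (S4). For $j=0$, so does the second, and the third is $d-d'$. Now let $j\ge1$. If $t\le3D$, all timestamps are at most $4D$, so (S2) gives them exactly. If $t>3D$, the second and third expressions are at least $2t-(t+D)>2D$ before truncation. This proves the claim.

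The summary therefore determines every constraint of mixed shape, including those involving the global time. It also determines the other constraints. Indeed, a sum with positive coefficients is either known from (S2) or exceeds $D$. Hence the summary determines whether the configuration is critical and which rule applications are possible. By the claim, it also determines the summary after each instantaneous step.

**Ticks.** Under Tick, (S1)–(S3) are easily updated. An entry of (S4) in $[-2D,2D]$ decreases by one, and an entry $-K$ is unchanged. An entry $K$ can occur only for $j\ge1$. To update it we must answer the question
$$\text{is } b^jt_i-t\text{ exactly } K\,?\tag{1}$$

In case (a) we may take $e=0$, and the question never arises. The lazy traces then correspond to paths in the graph of summaries, whose edges can be checked in polynomial space. Both problems reduce to searching this graph for a path or a reachable cycle, so they are in PSPACE [14].

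In general, suppose that $b^jt_i-t\ge K$ with $j\ge1$. If $t_i\le K$, then $t<b^eK<E$, and (S2) answers (1). If $t_i>K$ and $t_i\ge t$, then $b^jt_i-t\ge t_i>K$, and the answer is no. It remains to treat $K<t_i<t$, for which we use one alarm per slot.

**The automaton.** The transition at time $\tau$ simulates global time $t=\tau+K$. A state contains a summary and, for each slot $i$, a ring count $c_i\in\{0,\dots,e\}$ and up to $e$ countdowns. A transition does the following.

1. For each ringing alarm $i$ with $c_i<e$, increase $c_i$ by one, say to $j$. Start countdown $(i,j)$ at $(b^j-1)K$, and set alarm $i$ again.
2. Simulate a maximal sequence of instantaneous steps, of which there are at most $m$. When slot $i$ is overwritten, delete its countdowns and put $c_i=e$.
3. For each slot with $t_i=t$, set alarm $i$ and put $c_i=0$.
4. Simulate Tick, and then decrease every positive countdown by one.

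The initial states have all $c_i=e$, no countdowns, and the summary of a configuration reached by a lazy trace just as the time becomes $K+1$. Up to that moment all timestamps are at most $K+D+1$, so these states can be computed in exponential time.

Consider a slot with $K<t_i<t$. Its alarm was set by step 3 at automaton time $t_i-K\ge1$, and the slot has not been overwritten since. The $j$-th subsequent ring is due at $\tau=b^j(t_i-K)$. At that moment
$$b^jt_i-t=b^jt_i-b^j(t_i-K)-K=(b^j-1)K\ge K.$$
Before this ring, the answer to (1) is no. From this ring on, countdown $(i,j)$ holds $\max(0,b^jt_i-t)$ and gives the answer. Step 4 can thus be carried out correctly. By induction on time, the runs of the automaton describe exactly the summaries along lazy traces.

For realizability, retain only the initial states and transitions that arise without passing through a critical configuration. For survivability, redirect each transition that passes through one to an absorbing state $\bot$. Make $\bot$ initial if a lazy trace reaches a critical configuration before time $K+1$. Both automata have $m$ alarms and can be constructed in exponential time. ∎

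## Appendix B. Space Bound for Alarm Automata (Theorem 2)

### B.1 Epochs as words

Epoch $\kappa\ge0$ consists of the times in $[b^\kappa,b^{\kappa+1})$. We attach two words to it, each with one letter per time $\tau$. The letters are sets of alarms.

- In the *input word*, the letter at $\tau$ contains the alarms whose last setting in the preceding epoch was at $\tau/b$.
- In the *output word*, the letter at $\tau$ contains the alarms whose last setting in this epoch is at $\tau$.

Both words are *sparse*, meaning that each alarm occurs in at most one letter. The first input word is $\emptyset^{b-1}$. If the output word is $v$, the next input word is $h(v)$, where $h$ replaces each letter $V$ by $V\emptyset^{b-1}$. An alarm rings at $\tau$ exactly when it is in the input letter at $\tau$ and has not been set earlier in the epoch.

The possible epochs are described by a finite automaton $\mathcal B$ that reads pairs of letters. Its state consists of a state $q\in Q$ and a status *fresh*, *open* or *closed* for each alarm. On the letter $(U,V)$, let $X$ be the set of fresh alarms in $U$. Then $\mathcal B$ chooses a transition $(q,X,Y,q')$ such that $V\subseteq Y$ and no alarm in $Y$ is closed. It moves to $q'$, closes the alarms in $V$, and opens those in $Y\setminus V$.

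Write $(q,u)\Rightarrow(q',h(v))$ if $\mathcal B$ has a path labelled $(u,v)$ that starts in $q$ with all alarms fresh and ends in $q'$ with no alarm open. Such a word $v$ is necessarily sparse. We define this relation for sparse words $u$ of *any* length. Runs through $\nu$ complete epochs correspond to $\Rightarrow$-sequences of $\nu$ steps from $(q,\emptyset^{b-1})$, with $q$ initial.

Let $Z=3^n|Q|$ be the number of states of $\mathcal B$, and let $A$ be its Boolean transition matrix for the letter $(\emptyset,\emptyset)$. Put
$$L=(Z^2+1)\,Z!,\qquad H=(12n+4)L.$$
Then
$$A^{z+L}=A^z\quad\text{for all } z\ge L.\tag{2}$$
Indeed, for $j\ge1$ a path of length $jZ!$ contains a cycle whose length divides $Z!$. Hence $A^{jZ!}\le A^{(j+1)Z!}$ entrywise. This sequence increases strictly at most $Z^2$ times, and it is constant once two consecutive terms agree. So $A^L=A^{2L}$, which gives (2).

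### B.2 The pumping lemma

A word with $r$ nonempty letters has $r+1$ *gaps*. These are the possibly empty runs of $\emptyset$ before, between and after those letters.

**Lemma 3.** *Let $(q_0,u_0)\Rightarrow\dots\Rightarrow(q_\nu,u_\nu)$. Obtain $u_0'$ from $u_0$ by taking a gap longer than $H$ and either lengthening or shortening it by $L$. Then $(q_0,u_0')\Rightarrow\dots\Rightarrow(q_\nu,u_\nu')$ for some words $u_1',\dots,u_\nu'$.*

*Proof.* Assume $\nu\ge1$. For $0\le\kappa<\nu$, let $v_\kappa$ be the output word with $u_{\kappa+1}=h(v_\kappa)$. The word of pairs $(u_\kappa,v_\kappa)$ has at most $2n$ letters other than $(\emptyset,\emptyset)$. They separate it into at most $2n+1$ possibly empty *blocks of level $\kappa$*. Each block lies in one gap of $u_\kappa$ and in one gap of $v_\kappa$.

Define the *capacity* of a block $B$ by
$$\mathrm{cap}(B)=\max(0,\lfloor|B|/L\rfloor-1).$$
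We have $0\le|B|-L\,\mathrm{cap}(B)<2L$. By (2), the length of $B$ can be changed by $\pm jL$, for any $0\le j\le\mathrm{cap}(B)$, while keeping the states of $\mathcal B$ at its ends.

The gaps of $u_{\kappa+1}$ correspond in order to those of $v_\kappa$. For a gap $\gamma$ of $u_{\kappa+1}$, let $P(\gamma)$ be the nonempty set of level-$\kappa$ blocks in the corresponding gap of $v_\kappa$. These sets partition the blocks of level $\kappa$. By the definition of $h$,
$$b\sum_{B\in P(\gamma)}|B|\le|\gamma|.\tag{3}$$

*Backward pass.* We assign integer weights $0\le w(B)\le\mathrm{cap}(B)$. At level $\nu-1$, let $w=\mathrm{cap}$. Suppose that level $\kappa+1$ has been treated. For a gap $\gamma$ of $u_{\kappa+1}$, let $w(\gamma)$ be the total weight of the level-$(\kappa+1)$ blocks in $\gamma$, and note that $|\gamma|\ge Lw(\gamma)$. Choose weights on $P(\gamma)$ with
$$\sum_{B\in P(\gamma)}w(B)=\min\Big(\sum_{B\in P(\gamma)}\mathrm{cap}(B),\ \lfloor w(\gamma)/b\rfloor\Big).\tag{4}$$
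Then
$$\sum_{B\in P(\gamma)}\big(|B|-Lw(B)\big)\le 2L\,|P(\gamma)|+\frac{|\gamma|-Lw(\gamma)}{b}.\tag{5}$$
If the first term attains the minimum in (4), every summand on the left of (5) is below $2L$. If the second does, then by (3) the left side is at most $|\gamma|/b-L(w(\gamma)/b-1)$. So (5) holds in both cases.

Let $U_\kappa=|u_\kappa|-L\sum_Bw(B)$, where the sum ranges over the blocks of level $\kappa$. Sum (5) over $\gamma$ and add the at most $2n$ letters outside the blocks. This gives
$$U_\kappa\le2n+2L(2n+1)+\frac{U_{\kappa+1}}b\le\frac H2+\frac{U_{\kappa+1}}2.$$
Also $U_{\nu-1}\le 2n+2L(2n+1)\le H/2$. Hence $U_0\le H$, whatever the value of $\nu$. The chosen gap of $u_0$ is longer than $H$, so it contains a block $B_0$ of positive weight.

*Forward pass.* We now choose integers $0\le j(B)\le w(B)$. At level 0, let $j(B_0)=1$ and let $j$ vanish elsewhere. Suppose that level $\kappa<\nu-1$ has been treated. For each gap $\gamma$ of $u_{\kappa+1}$, equation (4) gives
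$$b\sum_{B\in P(\gamma)}j(B)\le w(\gamma).$$
We can therefore choose $j$ on the blocks in $\gamma$ so that its total there equals the left side.

Change the length of every block $B$ by $\pm Lj(B)$, with the same sign throughout. Each modified pair $(u_\kappa',v_\kappa')$ still labels a path of $\mathcal B$ with the same endpoints. For $\kappa<\nu-1$, each gap of $u_{\kappa+1}$ changes by $b$ times the change in the corresponding gap of $v_\kappa$. So $u_{\kappa+1}'=h(v_\kappa')$. Finally, put $u_\nu'=h(v_{\nu-1}')$. ∎

### B.3 The algorithm

Obtain $\mathrm{red}(u)$ from $u$ by repeatedly shortening by $L$ any gap longer than $H+L$. The gap is longer than $H$ both before and after each such step, so Lemma 3 applies in both directions. For every $\nu$, therefore, $(q,u)$ and $(q,\mathrm{red}(u))$ reach the same states in exactly $\nu$ steps.

Let $\mathcal G$ be the finite graph whose vertices are the pairs $(q,u)$ with $u$ sparse and all gaps of length at most $H+L$. It has an edge from $(q,u)$ to $(q',\mathrm{red}(u'))$ whenever $(q,u)\Rightarrow(q',u')$. Its initial vertices are $(q,\mathrm{red}(\emptyset^{b-1}))$ with $q$ initial. By induction on $\nu$, the states reachable in $\nu$ epochs are exactly those reachable in $\mathcal G$ by $\nu$ edges.

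An absorbing state is thus reachable in the automaton if and only if it is reachable in $\mathcal G$. By König's lemma, the automaton has an infinite run if and only if it has runs through arbitrarily many epochs. This holds if and only if $\mathcal G$ has a reachable cycle.

Store a vertex by its state, its nonempty letters, and its gap lengths in binary. This takes space polynomial in $Z$, because $\log H$ is polynomial in $Z$. An edge can be followed in polynomial space by guessing a path of $\mathcal B$ letter by letter while counting the output gaps in binary. Both searches therefore run in nondeterministic space polynomial in $Z$, and Savitch's theorem [14] makes them deterministic. ∎

*Upper bound in Corollary 2.* For the automaton of Lemma 1, $\mathcal G$ has at most $2^{2^{\mathrm{poly}(s)}}$ vertices. If $\bot$ is reachable, it is reachable within $|\mathcal G|$ epochs, hence by global time $b^{|\mathcal G|}+K$. ∎

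## Appendix C. Encoding of Programs (Lemma 2)

Besides $Time$, a configuration contains:

- one fact $Pc_v$, naming the current node $v$ of the flowchart;
- one of $B_x^0,B_x^1$ for each Boolean variable $x$;
- a fact $R_x$ for each register $x$, whose timestamp is the value of $x$;
- a fact $F_v$ for each node $v$.

Initially, all timestamps except those of the registers equal $t_0$.

An edge from $v$ to $v'$ is encoded by rules that consume $Pc_v$ and $F_v$ and create $Pc_{v'}@T$ and $F_v@(T+1)$. An assignment or a stamp also consumes the old fact of the variable and creates the new one with timestamp $T$. A test reads the relevant facts and, for a time constraint, puts it in the guard. A failed equality test uses two rules, one for $<$ and one for $>$. At the end of a pass, the new control fact is $Pc_{\mathrm{start}}@(T+1)$. Error nodes have no rules, and configurations containing their control facts are critical.

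Every rule creates as many facts as it consumes and creates a future fact. We add the guards $T\ge T_i'$ required for progressiveness. Since the flowchart has no loops, $F_v$ is not in the future when $v$ is reached. Hence some rule applies until the pass ends or an error occurs. At the end of a pass the control fact is in the future, so only Tick applies. The lazy traces thus correspond to the executions of the program.

For the last claim, replace each test of a linear form against $N$ by a nondeterministic choice among three new nodes, for $<$, $=$ and $>$. Declare a configuration critical if it is at one of these nodes and one of the other two relations holds. The compliant traces are those that guess correctly and avoid errors. ∎

We use three features of programs below.

1. A flowchart can evaluate a Boolean circuit. Hence one pass can compute any polynomial-time function of polynomially many bits.
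2. Processes with separate variables can run side by side, by concatenating their flowcharts.
3. If $\Gamma$ has a mixed shape other than $(1,-1)$, programs can test $qx\bowtie py$ for some coprime integers $p>q\ge1$.

The third statement is clear for a binary shape. A longer mixed shape has, up to an overall sign, two positive entries $a_1,a_2$ and a negative entry $-a_3$. For the other variables we substitute a register that always holds 0. This gives the test
$$a_1x+a_2y\bowtie a_3z.\tag{6}$$
Taking $x=0$ compares $a_2y$ with $a_3z$, and taking $x=y$ compares $(a_1+a_2)y$ with $a_3z$. In at least one of these the two coefficients differ.

## Appendix D. Encoding of a Turing Machine that Runs in Space $2^n$ (Theorem 1(b))

Let $r=p/q>1$ be as in Appendix C. Fix a deterministic one-tape machine that decides an EXPSPACE-complete language using at most $2^n$ cells on inputs of length $n$. Write its configurations as words over $\{0,\dots,\delta-1\}$, so that each symbol of the next configuration depends on three adjacent symbols of the current one.

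Put $\Lambda=4^n$. We may assume that $n$ is large enough for the following two statements to hold. First, by Chebyshev's bound, there are at least $2^n$ primes $\ell$ with $\max(p,\delta)<\ell\le\Lambda$. These primes index the tape cells in increasing order. Second,
$$r^{\Lambda^2}\ge q^{2\Lambda+1}(\Lambda!+1).\tag{7}$$

**Stages.** The program starts at time 1 with a register $z=1$, which it restamps whenever $qt\ge pz$. The values of this register are $z_0=1$ and $z_{i+1}=\lceil rz_i\rceil$. Call the interval $I_i=[z_i,z_{i+1})$ a *stage*. Its length is at least $(r-1)z_i\ge r^i/q$. Moreover,
$$\text{if } x\in I_i\text{ and } rx\text{ is an integer, then } rx\in I_{i+1}.\tag{8}$$
Indeed, the integer $rx$ is at least $\lceil rz_i\rceil$, and $rx<rz_{i+1}\le z_{i+2}$.

The program first waits for $\Lambda^2$ stages. It groups the later stages into *rounds* $j=0,1,\dots$, each with $\Lambda$ stages numbered $1,\dots,\Lambda$. It remembers only the parity of $j$ and whether $j=0$.

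**Writing.** There are two pairs of data registers. In stage 1 of round $j$, the program stamps the registers of pair $j\bmod2$ at nondeterministically chosen times $x\le y$. Put $v_j=y-x$. In each of the next $2\Lambda-1$ stages, it restamps each of these two registers when the time is exactly $r$ times the value of that register. If a stage ends without a required stamp, the program rejects. The pair is thus in use during rounds $j$ and $j+1$.

**Reading.** After $g$ stages, the two stamps are $r^gv_j$ time units apart. In a stage whose number $\ell$ indexes a cell, the program counts this distance modulo $\ell$. Both $p$ and $q$ are invertible modulo $\ell$, so multiplication by $q^gp^{-g}$ yields $v_j\bmod\ell$. Here $g=\ell-1$ in round $j$, and $g=\Lambda+\ell-1$ in round $j+1$. The program therefore reads the same word
$$c_j=(v_j\bmod\ell)_\ell$$
from left to right in both rounds.

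**Checking.** In round 0 the program checks that $c_0$ is the initial configuration, padded with blanks. In round $j\ge1$ it reads $c_{j-1}$ and $c_j$ together. Keeping the last three symbols of each, it checks that $c_j$ is the successor of $c_{j-1}$. It rejects if a check fails. If $c_j$ passes all checks and is a halting configuration, the program accepts or rejects as the machine does.

All counters have $O(n)$ bits. All operations, including primality testing [15], take polynomial time. The program can thus be constructed in polynomial time.

**Correctness.** Words that pass the checks follow the computation of the machine. Hence every execution eventually accepts or rejects, and an execution accepts only if the machine does.

Conversely, suppose that the machine accepts. In stage 1 of round $j$, let $x$ be the first multiple of $q^{2\Lambda}$ in the stage. By the Chinese remainder theorem there is $0\le w<\Lambda!$ such that the residues of $q^{2\Lambda}w$ spell the $j$-th configuration. Put $y=x+q^{2\Lambda}w$. By (7), both $x$ and $y$ lie in the stage. Their products with $r^g$ are integers for $g\le2\Lambda$, so by (8) all required stamps occur in the right stages. This execution accepts.

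For realizability, let rejection be an error and let the program idle forever after acceptance. The instance given by Lemma 2 is realizable if and only if the machine accepts. For survivability, exchange the roles of acceptance and rejection. The instance is then survivable if and only if the machine rejects. Since EXPSPACE is closed under complement, both problems are EXPSPACE-hard. ∎

*Lower bound in Corollary 2.* Here $r\ge2$. Apply the survivability construction to a machine that runs a binary counter for at least $2^{2^{n-1}}$ steps and then accepts. An error is reachable, but only after at least that many stages. Since $z_i\ge2^i$, the bound follows. ∎

## Appendix E. Encoding of a Two-Counter Machine (Theorem 1(d))

Lazy traces form a computable, finitely branching tree. A failure of survivability has a finite witness. By König's lemma, so does a failure of realizability. Both problems are therefore in $\Pi_1^0$, and it remains to prove hardness.

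### E.1 Two independent timers

For a rational $\rho>1$, a *$\rho$-timer* is a deterministic process that, when started at a time $t\ge1$, signals at a time $J(t)>t$, where $|J(t)-\rho t|$ is bounded independently of $t$. The test $qx\bowtie py$ gives a $(p/q)$-timer with $J(t)=\lceil pt/q\rceil$. Running timers in succession multiplies their factors.

**Lemma 4.** *In case (d), there are a $\rho$-timer and a $\sigma$-timer with $\rho$ and $\sigma$ multiplicatively independent.*

*Proof.* This is immediate if $\Gamma$ has two independent slopes. Otherwise, Appendix C provides the test (6) and some $\rho$-timer. Starting at $t$, run this timer $n$ times, reaching a time $t'=\rho^nt+O(1)$. Keep $t$ and $t'$ in registers.

- If $a_2\ge a_3$, signal at the first $T\ge t'$ with $a_1t+a_2t'\le a_3T$. Put $\sigma_n=(a_2\rho^n+a_1)/a_3$.
- If $a_2<a_3$, signal at the first $T\ge t'$ with $a_1t+a_2T\ge a_3t'$. Put $\sigma_n=(a_3\rho^n-a_1)/a_2$.

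For every large $n$ we have $\sigma_n>\rho^n$, and the process is a $\sigma_n$-timer.

By unique factorization, the positive rationals that are rational powers of $\rho$ form a cyclic group. This group has no accumulation point in $(0,\infty)$. The numbers $\sigma_n/\rho^n$ are distinct and converge to a positive limit, so only finitely many of them belong to it. Hence $\sigma_n$ is independent of $\rho$ for all large $n$. ∎

Fix these two timers and put $\theta=\log_\rho\sigma$, which is irrational. A *chain* is a process that starts one of the two timers whenever its previous timer signals. Its *beats* are its starting time and the times of these signals. A chain uses the $\rho$-timer unless told otherwise.

There is a constant $C>0$ with the following property. If a chain starts at a sufficiently large time $t$, and $u$ is its beat after $a$ runs of the $\rho$-timer and $j$ runs of the $\sigma$-timer, in any order, then
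$$|\log_\rho(u/t)-(a+j\theta)|\le C/t.\tag{9}$$
To see this, fix $1<\lambda<\min(\rho,\sigma)$. For large $t$, successive beats satisfy $u_{i+1}\ge\lambda u_i$. The run starting at $u_i$ contributes an error $O(1/u_i)$ to the logarithm, and these errors sum to $O(1/t)$.

### E.2 Counters and approximate tests

Fix an integer $G\ge20C\ln\rho$. An *attempt* beginning at time $s$ uses six chains. The reference chains $R_i$, for $i\in\{0,1,3,4\}$, start at $s+iG$. The counter chains $Y_1,Y_2$ both start at $s+2G$.

Put $\varepsilon=G/(s\ln\rho)$, so that $C/s\le\varepsilon/20$. Choose $s_0$ such that, for all $s\ge s_0$, estimate (9) applies from time $s$ on, $\varepsilon\le1/10$, and
$$|\log_\rho(1+iG/s)-i\varepsilon|\le\varepsilon/20\qquad(0\le i\le4).$$
The constants $G$ and $s_0$ depend only on $\Gamma$.

The *position* of a time $u$ is $\log_\rho(u/s)$. For a chain started at $s+iG$, the *ideal position* of the beat after $a$ runs of the $\rho$-timer and $j$ runs of the $\sigma$-timer is $i\varepsilon+a+j\theta$. By the estimates above, every beat lies within $\varepsilon/10$ of its ideal position.

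To *rotate* a chain, make it run the $\sigma$-timer once, starting at its next beat, and wait until this run ends. The four reference chains are always rotated together. The *value* of $Y_i$ is its number of rotations minus that of the reference chains. Rotating $Y_i$ increments its value. Rotating all five other chains decrements it. Neither operation changes the value of the other counter.

A *test of width* $d\in\{1,2\}$ on $Y_i$ is performed when no rotation is in progress. Wait for a beat of $R_{2-d}$, and then for the next beat of $R_{2+d}$. The test is *positive* if $Y_i$ beats strictly between these two times. Write $\|x\|$ for the distance from $x$ to the nearest integer.

**Lemma 5.** *Let $Y_i$ have value $c$. The test of width $d$ is positive if $\|c\theta\|<(d-\frac15)\varepsilon$, and negative if $\|c\theta\|>(d+\frac15)\varepsilon$.*

*Proof.* Write the ideal position of the opening beat of $R_{2-d}$ as $x-d\varepsilon$. From their most recent beats on, $R_{2+d}$ and $Y_i$ run only $\rho$-timers. Their ideal positions therefore run through consecutive elements of $x+d\varepsilon+\mathbb Z$ and of $x+c\theta+\mathbb Z$, respectively.

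A beat no later than the opening beat has ideal position at most $x-d\varepsilon+\varepsilon/5$. All larger elements of these two sets are thus still to come. A beat after the opening beat has ideal position at least $x-d\varepsilon-\varepsilon/5$, which exceeds $x+d\varepsilon-1$ because $\varepsilon\le1/10$. So the closing beat of $R_{2+d}$ has ideal position $x+d\varepsilon$.

If an element of $x+c\theta+\mathbb Z$ is at distance less than $(d-\frac15)\varepsilon$ from $x$, the corresponding beat lies strictly between the opening and closing beats. Conversely, any beat between them has its ideal position within $(d+\frac15)\varepsilon$ of $x$. ∎

### E.3 The simulation

Non-halting of a deterministic two-counter machine started with empty counters is $\Pi^0_1$-complete [16]. Given such a machine, our program begins an attempt at time $s_0$. Once all six chains have started, it simulates the machine from its first instruction.

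- **Increment.** Increment the value of $Y_i$ and perform a test of width 2. If it is positive, abandon the attempt and begin a new one at the next time unit.
- **Zero test and decrement.** Perform a test of width 1. If it is positive, take the zero branch. Otherwise decrement the value and take the other branch.
- **Halt.** Stop with an error.

Every zero test in every attempt is answered correctly. For the value 0 this follows directly from Lemma 5. A positive value $c$ must have been reached by an increment earlier in the same attempt, and the test of width 2 was then negative. Hence $\|c\theta\|\ge\frac95\varepsilon>\frac65\varepsilon$, and the test of width 1 is negative.

Each attempt therefore follows an initial part of the machine's computation, taking finite time per instruction. If the machine does not halt, no error occurs.

Suppose that the machine halts, and let $B\ge1$ bound its counter values. Each attempt then either reaches the error or is abandoned after finite time. The starting times of successive attempts increase, so $\varepsilon$ tends to zero if attempts keep being abandoned. Since $\theta$ is irrational, eventually
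$$\tfrac{11}5\varepsilon<\min_{1\le c\le B}\|c\theta\|.$$
By Lemma 5 such an attempt is not abandoned, so it reaches the error.

The program is deterministic, and it avoids errors exactly when the machine does not halt. By Lemma 2, realizability and survivability are both $\Pi_1^0$-hard. ∎
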